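# $k$-BalCount: Counting over Overlapping Regions with Minimax Excess Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Object counts for many overlapping regions are often estimated from one human-screened sample. The $k$-DISCount estimator of Perez, Maji and Sheldon does this with an imperfect detector. It is conditionally unbiased, and on a small region that expects $\mu$ samples its variance exceeds that of a dedicated sample by a fraction of about $1/\mu$. We determine how much of this loss is necessary. Suppose every region expects at least $\mu$ samples and every unit lies in at most $t$ regions. Under a hard labeling budget, the minimax excess variance is $\Theta(\min\{t,\mu\}/\mu^2)$ for $t\le\mu^{-9}e^{\mu}$, and it is infinite for $t\ge\mu^2e^{\mu}$. The upper bounds are attained by exactly unbiased estimators and do not depend on the number of regions. The lower bounds also cover biased and nonlinear estimators.

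## 1 Introduction

A study of bird migration or disaster damage seldom needs just one total. It needs counts by week, by district, and by combinations of the two, all from a single labeling budget.

Perez, Maji and Sheldon [1] address this with $k$-DISCount, which samples units in proportion to detector counts and estimates each region from the samples that fall in it. Their main guarantee is that this estimator is unbiased given a nonempty sample, and asymptotically as accurate as sampling the region separately with the same expected effort. Two losses remain at a finite budget. A region can be missed, which causes bias. Its sample size is also random, which adds up to about 30% to the variance. Stratification addresses both for disjoint regions, but not for general overlapping ones.

We strengthen this guarantee in three ways. First, we give an exactly unbiased estimator whose excess variance is $O(t/\mu^2)$. For bounded overlap this is the square of the order achieved by $k$-DISCount. Second, we show that the bias can be removed under nearly exponential overlap, within the same budget and with excess variance $1/\mu+O(1/\mu^2)$. Third, we prove matching lower bounds. As $\mu\to\infty$, the results are as follows.

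| Overlap depth | Minimax excess variance |
|---|---|
| $1\le t\le\mu$ | $\Theta(t/\mu^2)$ |
| $\mu\le t\le\mu^{-9}e^\mu$ | $\Theta(1/\mu)$, and $(1+o(1))/\mu$ if $t/(\mu\log\mu)\to\infty$ |
| $t\ge\mu^2e^\mu$ | $\infty$ |

## 2 Related Work

DISCount [1] builds on the covariate-based importance sampling of IS-Count [2]. Later methods adapt the predictor or the sampling rule as labels arrive [3, 4], or use fixed-size designs to lower the asymptotic variance [5]. Minimax unbiased estimation of a total with bounded outcomes is studied in [6]. These works concern a single or fixed-dimensional target. We study the finite-sample cost of serving arbitrarily many regions at once, for which we know of no earlier minimax result.

The $1/\mu$ penalty of post-stratification is classical [7], and Fuller [8] treats possibly empty disjoint post-strata. We borrow from Mickey [9] the idea of making a ratio correction unbiased by computing it on a separate part of the sample.

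One of our tools is a sampler that balances region sizes. Martingale updates of selection probabilities appear in the cube method [10] and in list-sequential sampling [11], and range-balanced samples appear in [12]. Linear feedback against imbalance is used in [13, 14]. The ridge form of our sampler's variance bound follows the Gram–Schmidt walk design [15]. That design's bound gives up a constant factor in worst-case variance, which would exceed the effect we study, so we prove the version we need. We measure overlap by the factorization norm from discrepancy theory [16].

The threshold at $\mu\approx\log t$ is related to the logarithmic gap between fractional and integral covers [17]. Patching a random sample, and using random set systems for lower bounds, are standard ideas for covers [18]. Here the patched sample must also stay unbiased, stay efficient, and never exceed the budget.

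## 3 $k$-BalCount: Balanced Detector-Based Counting

We use the model of [1]. Each unit $s$ of a finite domain $\Omega$ has a known detector count $g(s)>0$ and an unknown true count $f(s)\ge0$, which costs one label to reveal. The targets are $F(S)=\sum_{s\in S}f(s)$ for nonempty regions $S\in\{S_1,\dots,S_k\}$. Let $G(S)=\sum_{s\in S}g(s)$, and let $\bar g_S$ be the distribution proportional to $g$ on $S$. Write $Pu$ for the mean of a function $u$ under a distribution $P$. For a budget of $n$ labels, define
$$
y=\frac fg,\qquad \bar y_S=\frac{F(S)}{G(S)},\qquad \sigma_S^2=\operatorname{Var}_{\bar g_S}(y),\qquad p_S=\frac{G(S)}{G(\Omega)},\qquad \mu_S=np_S.
$$
The *depth* of the family is the largest number of regions containing one unit.

A *scheme* picks at most $n$ units at random before seeing any label, labels them, and returns estimates $\hat F(S)$. Its *excess variance* is the smallest $\varepsilon\ge0$ such that, for every region and every $f$,
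$$
\mathbb E\big(\hat F(S)-F(S)\big)^2\le(1+\varepsilon)V(S),\qquad V(S)=\frac{G(S)^2\sigma_S^2}{\mu_S}.
$$
The benchmark $V(S)$ is the one used in [1]: the variance of DISCount run on $S$ alone with $\mu_S$ samples.

**$k$-DISCount [1].** This estimator draws $n$ independent units from $\bar g_\Omega$ and returns $G(S)$ times the average of $y$ over the draws in $S$, or zero if there are none. Its bias is $-(1-p_S)^nF(S)$. Its variance [1, Claim 5] is $V(S)\big(1+(1-p_S)/\mu_S+O(\mu_S^{-2})\big)$, plus a term for missing $S$ that persists even when $\sigma_S=0$.

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. All proofs are in Appendix A.

### 3.1 Nested Regions

We begin with an elementary case, the cumulative counts used in the experiments of [1]. Lay the units along $[0,n)$, giving $s$ an interval of length $n\bar g_\Omega(s)$, so that each region is a prefix $[0,\mu_S)$. Draw an independent uniform point from each $[j-1,j)$, and let $x_j$ be the unit containing it.

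For a region with $m=\lfloor\mu_S\rfloor\ge1$, let $\tilde y$ be the average of $y(x_1),\dots,y(x_m)$. Let $I$ indicate that $x_{m+1}\in S$, with $I=0$ if $\mu_S=m$. Set
$$
\hat F(S)=G(S)\Big(\tilde y+\frac I{\mu_S}\big(y(x_{m+1})-\tilde y\big)\Big).
$$

**Claim 1.** *For every prefix with $\mu_S\ge1$, this estimator is unbiased and has variance at most $V(S)\big(1+1/(4\lfloor\mu_S\rfloor^2)\big)$.*

The excess is below 1.6% once $\mu_S\ge4$, which is about where the excess of $k$-DISCount reaches 30%.

### 3.2 $k$-BalCount

General regions cannot be arranged on a line. We describe them by vectors $a(s)$ and $\beta_S$ such that
$$
\|a(s)\|\le1,\qquad \mathbf 1_S(s)=\beta_S^\top a(s).
$$
Put $\gamma_S=\|\beta_S\|$, which is at least 1. For a family of depth at most $t$, taking $a(s)$ to be the membership vector of $s$ divided by $\sqrt t$ gives $\gamma_S=\sqrt t$.

**Balanced sampling.** To draw $\ell$ units, start from $P_1=\bar g_\Omega$. At step $i$, draw $x_i\sim P_i$ and update
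$$
P_{i+1}(s)=P_i(s)\Big(1-\tilde a_i(s)^\top\big(4I+(\ell-i)\Sigma_i\big)^{-1}\tilde a_i(x_i)\Big),\tag{1}
$$
where $\tilde a_i=a-P_ia$ and $\Sigma_i=\operatorname{Cov}_{P_i}(a)$. The update steers later draws away from regions that were just sampled.

**Cross-fitting.** Split the draws into two independent halves $h=1,2$, whose sizes $n_1,n_2$ differ by at most one. Fix a region $S$. Let $J_h$ be the number of draws of half $h$ in $S$, and let $D_h=J_h-n_hp_S$.

If $J_h\ge n_hp_S/2$, let $c_h$ be the average of $y$ over those $J_h$ draws. Otherwise take one fresh *private draw* from $\bar g_S$ and let $c_h$ be its value of $y$. Estimate $F(S)$ by $G(S)Y_S$, where
$$
Y_S=\frac1{(n_1+n_2)p_S}\sum_{h=1}^2\Big(\sum_{x\text{ in half }h}y(x)\mathbf 1_S(x)-D_h\,c_{3-h}\Big).\tag{2}
$$

**Enforcing the budget.** Private draws are rare, but they can overrun the budget, and rejecting those runs would introduce bias. Appendix A.4 cancels that bias exactly by switching, with small probability, to a second sampling mode. We call the resulting scheme $k$-BalCount.

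**Claim 2.** *Suppose $n\ge4$, every $\mu_S\ge1$, and*
$$
\delta:=\Big(\frac1n\sum_Se^{-\mu_S/(64\gamma_S)}\Big)^{1/3}\le\frac14.
$$
*Then $k$-BalCount always uses at most $n$ labels, and for every region and every $f$,*
$$
\mathbb E\hat F(S)=F(S),\qquad \operatorname{Var}\hat F(S)\le V(S)\Big(1+\frac{C\gamma_S^2}{\mu_S^2}+C\delta\Big).
$$

The term $C\delta$ can be absorbed into the preceding one when all regions have $\mu_S\ge64\gamma_S\log(kn^5)$, since then $\delta\le n^{-2}$.

Claim 2 also covers structured families of large depth, such as space-time boxes in a $d$-dimensional grid of side $2^r$. Each box is a disjoint union of at most $(2r)^d$ dyadic boxes, and each unit lies in $(r+1)^d$ dyadic boxes. Dyadic membership vectors therefore give $\gamma_S^2\le(2r(r+1))^d$. For fixed $d$, all boxes with at least polylogarithmic $\mu_S$ simultaneously have excess $\mathrm{polylog}/\mu_S^2$.

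### 3.3 Deep Overlap

When $t\gg\mu$ we use the *patched estimator* instead. It runs $k$-DISCount and gives each missed region one private draw from $\bar g_S$. We then enforce the budget as before.

**Claim 3.** *Suppose every $\mu_S\ge\mu\ge30$ and the depth is at most $\mu^{-9}e^\mu$. There is a scheme that always uses at most $n$ labels and satisfies, for every region and every $f$,*
$$
\mathbb E\hat F(S)=F(S),\qquad \operatorname{Var}\hat F(S)\le V(S)\Big(1+\frac1{\mu_S}+\frac C{\mu^2}\Big).
$$

## 4 Minimax Excess Variance

Consider all instances $(\Omega,g,S_1,\dots,S_k,n)$ with depth at most $t$ and every $\mu_S\ge\mu$. Let $\varepsilon^*(t,\mu)$ be the supremum, over these instances, of the infimum of the excess variance over all schemes. Our main result is the following.

**Claim 4.** *For all $\mu$ above an absolute constant and all integers $t\ge1$:*

*(a) If $t\le\mu^{-9}e^\mu$, then*
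$$
c\,\frac{\min\{t,\mu\}}{\mu^2}\le\varepsilon^*(t,\mu)\le C\,\frac{\min\{t,\mu\}}{\mu^2}.
$$

*(b) In the same range,*
$$
1-C\sqrt{\frac{\mu\log\mu}t}-\frac C{\sqrt\mu}\le\mu\,\varepsilon^*(t,\mu)\le1+\frac C\mu.
$$

*(c) If $t\ge\mu^2e^\mu$, then $\varepsilon^*(t,\mu)=\infty$, even if units may be chosen adaptively.*

*The upper bounds are attained by exactly unbiased schemes.*

Thus the $1/\mu$ excess of $k$-DISCount is avoidable when $t\ll\mu$, and it is optimal in the worst case, constant included, when $t\gg\mu\log\mu$. The expected sample size per region needed for a finite guarantee is $\log t+O(\log\log t)$.

## 5 Discussion and Conclusion

The cost of sharing one sample among many regions is governed by their overlap, and exact unbiasedness does not raise its order. Apart from removing the bias, the gain over $k$-DISCount is in the second-order term. Claim 4 shows that the leading term $V(S)$ cannot be lowered in the worst case.

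Our results have some limits. The constants in Claims 2–4 are not optimized. The sampler (1) and estimator (2) run in polynomial time, but enforcing the hard budget uses exact overrun probabilities, for which we claim no efficient algorithm. The estimates in Claims 2 and 3 can be negative. The lower bounds in (a) and (b) assume, as in [1], that units are chosen before labels are seen. We do not treat confidence intervals.

## A Derivations

### A.1 Nested Regions

*Proof of Claim 1.* Let $\tau=\mu_S-m$. Let $\zeta$ be the mean of $\tilde y$, and let $W=\sum_{j\le m}\operatorname{Var}y(x_j)$. Let $\zeta_*$ and $W_*$ be the mean and variance of $y(x_{m+1})$ given $I=1$. If $\tau=0$, the terms involving them vanish.

Since $I$ is Bernoulli$(\tau)$ and independent of $\tilde y$, the mean of $\hat F(S)/G(S)$ is $(m\zeta+\tau\zeta_*)/\mu_S=\bar y_S$. Conditioning on $I$ gives
$$
\mu_S^2\operatorname{Var}\frac{\hat F(S)}{G(S)}=\Big(1+\frac{\tau(1-\tau)}{m^2}\Big)W+\tau W_*+\tau(1-\tau)(\zeta_*-\zeta)^2.
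$$
The law of total variance under $\bar g_S$ gives
$$
\mu_S\sigma_S^2\ge W+\tau W_*+\frac{m\tau}{\mu_S}(\zeta_*-\zeta)^2.
$$
Compare term by term, using $1-\tau\le m/\mu_S$ and $\tau(1-\tau)\le1/4$. ∎

### A.2 Balanced Sampling

**Lemma 1.** *The update (1) defines probability distributions. For $Z(u)=\sum_{i\le\ell}u(x_i)-\ell\,\bar g_\Omega u$ and every function $u$,*
$$
\mathbb EZ(u)=0,\qquad \mathbb EZ(u)^2\le\ell\operatorname{Var}_{\bar g_\Omega}(u).
$$
*For every region and every $\lambda>0$,*
$$
\mathbb EZ(\mathbf 1_S)^2\le5\gamma_S^2,\qquad \Pr\big[|Z(\mathbf 1_S)|\ge\lambda\big]\le e^{1-\lambda/(8\gamma_S)}.
$$

*Proof.* We have $\|\tilde a_i\|\le2$, and the inverse matrix in (1) has norm at most $1/4$. Hence $P_{i+1}\ge0$. Write $\mathbb E_i$ for expectation given $x_1,\dots,x_{i-1}$. Because $P_i\tilde a_i=0$, the vector $P_{i+1}$ sums to one and $\mathbb E_iP_{i+1}=P_i$. So each $x_i$ has marginal $\bar g_\Omega$, and $\mathbb EZ(u)=0$.

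Fix $u$ and define
$$
Q_m(P)=\min_\theta\big\{m\operatorname{Var}_P(u-\theta^\top a)+4\|\theta\|^2\big\}.
$$
Variance is concave in $P$, so $Q_m$ is concave too. For $P=P_i$ and $m=\ell-i$, the minimizer is $\theta_i=m(4I+m\Sigma_i)^{-1}\operatorname{Cov}_{P_i}(a,u)$.

Let $N_i=\sum_{j\le i}u(x_j)+(\ell-i)P_{i+1}u$, so that $Z(u)=N_\ell-N_0$. By (1),
$$
N_i-N_{i-1}=u(x_i)-P_iu-\theta_i^\top\tilde a_i(x_i).
$$
This is a martingale difference with conditional variance $v_i=\operatorname{Var}_{P_i}(u-\theta_i^\top a)$.

Set $\Phi_i=\operatorname{Var}_{P_i}(u)+Q_{\ell-i}(P_i)$. For $i<\ell$, we use concavity and then substitute $\theta_i$ in the minimum:
$$
\mathbb E_i\Phi_{i+1}\le\operatorname{Var}_{P_i}(u)+Q_{\ell-i-1}(P_i)\le\Phi_i-v_i.
$$
Also $\Phi_\ell=v_\ell$. Summing gives
$$
\mathbb E_i(N_\ell-N_{i-1})^2\le\Phi_i.\tag{3}
$$
Taking $i=1$ and $\theta=0$ proves the first variance bound.

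Now let $u=\mathbf 1_S$ and $\gamma=\gamma_S$. The choice $\theta=\beta_S$ shows $Q_m(P)\le4\gamma^2$ for all $m$ and $P$. Hence $\Phi_i\le5\gamma^2$, which proves the second variance bound. It also shows $\|\theta_i\|\le\gamma$, so every increment of $N$ has size at most $1+2\gamma\le3\gamma$.

Let $\tau_0=0$, and let $\tau_{j+1}$ be the first time after $\tau_j$ at which $N$ differs from $N_{\tau_j}$ by at least $5\gamma$. By (3) and the martingale maximal inequality, each of these times is finite with conditional probability at most $1/5$. Thus $\Pr[\tau_j<\infty]\le e^{-j}$. Between consecutive times $N$ moves by at most $8\gamma$, so $|Z(u)|\ge8\gamma j$ forces $\tau_j<\infty$. Take $j=\lfloor\lambda/(8\gamma)\rfloor$. ∎

### A.3 Cross-Fitting

A *list estimator* consists of a random list of units $x_1,\dots,x_M$ and coefficients $\alpha_{S,i}$, all generated without seeing $f$. The coefficients vanish unless $x_i\in S$, and $\sum_i\alpha_{S,i}=1$. It estimates $\bar y_S$ by $Y_S=\sum_i\alpha_{S,i}y(x_i)$. We say it has *load* $\Lambda_S$ if
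$$
\mathbb E\sum_i\alpha_{S,i}^2u(x_i)\le\Lambda_S\,\bar g_Su\qquad\text{for all }u\ge0.
$$

**Lemma 2.** *Suppose $n_1,n_2\ge1$ and put $m=(n_1+n_2)p_S$. Then (2) is an unbiased list estimator with load $3/m+32/m^2$, and*
$$
\operatorname{Var}Y_S\le\frac{\sigma_S^2}m\Big(1+\frac{650\gamma_S^2}{m^2}\Big).
$$

*Proof.* Write $\sigma=\sigma_S$, $v=5\gamma_S^2$ and $m_h=n_hp_S\in[m/3,2m/3]$. Let $A_h$ be the sum of $(y-\bar y_S)\mathbf 1_S$ over half $h$, and let $e_h=c_h-\bar y_S$. Lemma 1 gives
$$
\mathbb EA_h=\mathbb ED_h=0,\qquad \mathbb EA_h^2\le m_h\sigma^2,\qquad \mathbb ED_h^2\le\min\{v,m_h\}.
$$
Rearranging (2),
$$
m(Y_S-\bar y_S)=A_1+A_2-D_1e_2-D_2e_1.
$$
The two halves, with their private draws, are independent. So the right side has mean zero.

Let $O_h$ be the event $J_h\ge m_h/2$. On $O_h$ we have $e_h=A_h/J_h$. Off $O_h$, the private draw gives $e_h$ conditional mean zero and variance $\sigma^2$. Chebyshev's inequality gives $\Pr[O_h^c]\le4/m_h$. Therefore
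$$
\mathbb Ee_h^2\le8\sigma^2/m_h\le24\sigma^2/m.
$$
Both on and off $O_h$ we have $|\mathbf 1_{O_h}/J_h-1/m_h|\le2|D_h|/m_h^2$, where the first ratio is read as zero off $O_h$. Hence
$$
|\mathbb Ee_h|=\Big|\mathbb E\Big[A_h\Big(\frac{\mathbf 1_{O_h}}{J_h}-\frac1{m_h}\Big)\Big]\Big|\le\frac{2\sigma\sqrt v}{m_h^{3/2}}.
$$
Expand the square, using independence and $|\mathbb EA_hD_h|\le\sigma\sqrt{m_hv}$:
$$
\begin{aligned}
m^2\operatorname{Var}Y_S&\le m\sigma^2+2\sum_h|\mathbb EA_hD_h|\,|\mathbb Ee_{3-h}|+2\sum_h\mathbb ED_h^2\,\mathbb Ee_{3-h}^2\\
&\le m\sigma^2+(34+96)\frac{v\sigma^2}m.
\end{aligned}
$$
This is the variance bound.

A draw of half $h$ in $S$ has coefficient $(1-D_{3-h}\mathbf 1_{O_h}/J_h)/m$. The private draw of half $h$ for $S$, if any, has coefficient $-D_{3-h}/m$. These coefficients sum to one. Their squares are at most $2(1+4D_{3-h}^2/m_h^2)/m^2$ and $D_{3-h}^2/m^2$, and both bounds are independent of half $h$. So the load is at most
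$$
\frac1{m^2}\sum_h\Big(2m_h+\frac{8m_{3-h}}{m_h}+m_{3-h}\Big)\le\frac3m+\frac{32}{m^2}.\qquad∎
$$

The patched estimator is also a list estimator. Given that $J$ of its main draws fall in $S$, it averages $\max\{J,1\}$ independent draws from $\bar g_S$. It is therefore unbiased, with
$$
\Lambda_S=\mathbb E\frac1{\max\{J,1\}},\qquad \operatorname{Var}Y_S=\Lambda_S\sigma_S^2\le\sigma_S^2.\tag{4}
$$

### A.4 Enforcing the Budget

**Lemma 3.** *Take an unbiased list estimator with loads $\Lambda_S$, and suppose $\mathbb E[M\mathbf 1_{M>n}]\le\rho^2n$ for some $0<\rho<1$. Suppose also that, for an integer $b\ge1$, some scheme with at most $n-b$ labels returns "anchors" $c_S$ with $\mathbb E(c_S-\bar y_S)^2\le2\sigma_S^2$ for all regions. Then a scheme with at most $n$ labels returns unbiased estimates $\hat Y_S$ of all $\bar y_S$, with*
$$
\operatorname{Var}\hat Y_S\le(1+2\rho)\operatorname{Var}Y_S+6\rho\,\frac nb\,\Lambda_S\sigma_S^2.
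$$

*Proof.* Let $\eta=\Pr[M>n]$, so $\eta\le\rho^2$. Define a function of a run of the list estimator by
$$
\varphi=\frac1\rho\Big(1-\frac{1-\rho}{1-\eta}\mathbf 1_{M\le n}\Big).
$$
It lies in $(0,1]$ when $M\le n$ and equals $1/\rho$ otherwise. Thus $\mathbb E\varphi=1$, $\mathbb E\varphi^2\le2$, and $K:=\mathbb E[M\varphi^2]\le2n$. The scheme has two modes.

*With probability $1-\rho$,* draw a run conditioned on $M\le n$, label it, and return $Y_S$.

*With probability $\rho$,* compute the anchors and then repeat the following $b$ times independently. Draw a run from the law with density $M\varphi^2/K$ relative to the original law. Choose a uniform position $i$ in its list, label only $x_i$, and form
$$
T_S=\frac K\varphi\,\alpha_{S,i}\big(y(x_i)-c_S\big).
$$
Return $c_S$ plus the average of the $b$ values of $T_S$.

The same draws serve every region, so each mode uses at most $n$ labels. In the second mode,
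$$
\mathbb E[T_S\mid c_S]=\mathbb E[\varphi Y_S]-c_S,\qquad \mathbb E[T_S^2\mid c_S]\le K\Lambda_S\big(\sigma_S^2+(c_S-\bar y_S)^2\big).
$$
Its output therefore has conditional mean $\mathbb E[\varphi Y_S]$, whatever the anchor, and variance at most $6(n/b)\Lambda_S\sigma_S^2$. By the definition of $\varphi$, the overall mean is
$$
(1-\rho)\,\mathbb E[Y_S\mid M\le n]+\rho\,\mathbb E[\varphi Y_S]=\mathbb EY_S=\bar y_S.
$$
The first mode contributes at most $\frac{1-\rho}{1-\eta}\operatorname{Var}Y_S\le\operatorname{Var}Y_S$ to the mean squared error. The squared bias of the second mode is $(\mathbb E[\varphi(Y_S-\bar y_S)])^2\le2\operatorname{Var}Y_S$ by Cauchy–Schwarz. Adding $\rho$ times its squared bias and variance gives the result. ∎

### A.5 Upper Bounds

*Proof of Claim 2.* Use (2) with $n_1+n_2=n-\lfloor\delta n\rfloor\ge3n/4$, and let $R$ be the total number of private draws. A private draw requires $|D_h|\ge n_hp_S/2\ge\mu_S/8$. Lemma 1 therefore gives $\mathbb ER\le2e\,n\delta^3$.

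If $M>n$, then $R>\delta n$, so $M\le n+R\le5R/(4\delta)$. Hence $\mathbb E[M\mathbf 1_{M>n}]\le9\delta^2n$, and we take $\rho=3\delta$.

For the anchors, use the patched estimator with $\lceil n/4\rceil$ main draws. It misses at most $\sum_Se^{-\mu_S/4}\le n\delta^3\le n/64$ regions in expectation. Condition it on missing at most $n/4$ regions, an event of probability at least $1/2$. By (4), its mean squared error is then at most $2\sigma_S^2$. It uses at most $n/2+1\le n-b$ labels, where $b=\lfloor n/4\rfloor\ge n/7$.

Apply Lemmas 2 and 3 with $m\ge(1-\delta)\mu_S$. Since $\mu_S\ge1$, the load is at most $C/\mu_S$. The estimator $\hat F(S)=G(S)\hat Y_S$ satisfies the claim. ∎

*Proof of Claim 3.* Let $t$ be the depth. Since $\sum_S\mu_S\le nt$, we have $k\le nt/\mu$. Put $b=\lfloor n/\mu^2\rfloor+1$ and use the patched estimator with $\ell=n-2b+1$ main draws. Then
$$
(\ell+1)p_S\ge\mu_S(1-2/\mu^2),\qquad \ell p_S\ge\mu-2.
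$$
The number $R$ of missed regions thus satisfies
$$
\frac{\mathbb ER}b\le\frac{\mu^2}n\cdot\frac{nt}\mu\,e^{2-\mu}\le e^2\mu^{-8}=:\rho^2.
$$
If $M=\ell+R>n$, then $R\ge b$, so $M\le R(\ell+b)/b\le Rn/b$. Hence $\mathbb E[M\mathbf 1_{M>n}]\le\rho^2n$.

For the anchors, condition the same estimator on $R\le b-1$. This event has probability at least $1-\rho^2\ge1/2$, and on it at most $n-b$ labels are used. Lemma 3 and (4) now give
$$
\operatorname{Var}\hat Y_S\le\Lambda_S\sigma_S^2(1+2\rho+6\rho\mu^2)\le\Lambda_S\sigma_S^2(1+C/\mu^2).
$$

It remains to bound $\Lambda_S$. For every integer $j\ge0$,
$$
\frac1{\max\{j,1\}}\le\frac1{j+1}+\frac1{(j+1)(j+2)}+\frac8{(j+1)(j+2)(j+3)}.
$$
For $J\sim\mathrm{Binomial}(\ell,p)$, shifting the index in the binomial sum gives $\mathbb E[J!/(J+r)!]\le((\ell+1)p)^{-r}$. Therefore $\Lambda_S\le\mu_S^{-1}(1+1/\mu_S+C/\mu^2)$. ∎

*Proof of the upper bounds in Claim 4.* Claim 3 gives the bound in (b), and the bound in (a) for $t\ge\mu$. For $t\le\mu$, apply Claim 2 with $\gamma_S=\sqrt t$. Here $k\le nt/\mu\le n$, so $\delta\le e^{-\sqrt\mu/192}\le\mu^{-2}$ for large $\mu$. ∎

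### A.6 Lower Bounds

Call an instance *regular* if $g\equiv1$, $|\Omega|\ge n$, all regions have the same size $H$, and all units lie in equally many regions. Write $m$ for the common value of $\mu_S$. For a set $X$ of $n$ units, let $J_S=|X\cap S|$ and
$$
\Psi(X)=\frac1k\sum_S\frac{(J_S-m)^2}{J_S},
$$
which is infinite if $X$ misses a region. The next lemma adapts the classical Bayes argument for a binomial mean under normalized loss [19].

**Lemma 4.** *On a regular instance, every scheme has excess variance $\varepsilon\ge\min_X\Psi(X)/m-m/H$.*

*Proof.* Pad the labeled set $X$ to exactly $n$ distinct units. Fix $S$. Let $f$ be zero off $S$ and independent Bernoulli$(\xi)$ on $S$, and integrate over $\xi\in(0,1)$ against $d\xi/(\xi(1-\xi))$. Since $\mathbb E_\xi\sigma_S^2\le\xi(1-\xi)$, the integrated squared error of $\hat F(S)/H$ is at most $(1+\varepsilon)/m$.

Now fix the scheme's random choices, which fixes $j=J_S$. The configurations $f\equiv0$ and $f\equiv1$ on $S$ each have infinite mass. So the integrated error is infinite if $j=0$. If $j\ge1$, finite error forces the estimate to equal the sample mean whenever the observed labels on $S$ all agree.

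If there are $h$ ones with $0<h<j$, the posterior of $\xi$ is $\mathrm{Beta}(h,j-h)$. The posterior mean of $\bar y_S$ is then $h/j$. Thus the sample mean minimizes the integrated error in all cases.

At a given $\xi$, the sample mean has mean squared error $\xi(1-\xi)(1/j-1/H)$. Integrating, and averaging over the scheme's choices, gives
$$
\mathbb E[m/J_S]-1\le\varepsilon+m/H.
$$
Finally,
$$
\frac m{J_S}-1=\frac{(J_S-m)^2}{mJ_S}-\frac{J_S-m}m,
$$
and the last term averages to zero over the regions by regularity. ∎

*Proof of the lower bound in Claim 4(a).* Since $\varepsilon^*$ is nondecreasing in $t$, we may assume $t\le\mu$. In both constructions below $H$ can be arbitrarily large, so the term $m/H$ is negligible.

For $t\le2$, take two disjoint regions of equal size and an odd $n\in[2\mu,2\mu+2]$. Then $|J_S-m|\ge1/2$ and $J_S\le2m$. So $\Psi\ge1/(8m)$, as required.

For $t\ge3$, Bertrand's postulate gives a prime $q$ with $t/3\le q\le t-1$. Place equally many units at each point of the affine plane $\mathbb F_q^2$, and let the regions be its $q(q+1)$ lines. The depth is $q+1$.

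Choose $n\in[\mu q,\mu q+q^2]$ congruent to $\lfloor q^2/2\rfloor$ modulo $q^2$. Then $m=n/q\in[\mu,2\mu]$, and $n/q^2$ is at distance at least $1/3$ from every integer.

Fix $X$, let $X_z$ count its units at the point $z$, and put $D_S=J_S-m$. The lines through $z$ cover every other point once, so
$$
\Big|\sum_{S\ni z}D_S\Big|=q\,\Big|X_z-\frac n{q^2}\Big|\ge\frac q3.\tag{5}
$$
Call a line *heavy* if $D_S>m$, and let $B$ be the sum of $D_S$ over heavy lines. Put $d_S=0$ on heavy lines and $d_S=D_S$ on the others. Then $\sum_Sd_S=-B$ and
$$
k\Psi(X)\ge\frac B2+\frac1{2m}\sum_Sd_S^2.
$$
If $B\ge q^2/6$, this is at least $q^3/(12m)$, because $q\le m$.

Otherwise there are at most $q/6$ heavy lines, so at least $5q^2/6$ points lie on none of them. Apply (5) at those points. Since nonparallel lines meet in exactly one point,
$$
\frac{5q^4}{54}\le\sum_z\Big(\sum_{S\ni z}d_S\Big)^2=q\sum_Sd_S^2+B^2-\sum_{\mathcal C}\Big(\sum_{S\in\mathcal C}d_S\Big)^2,
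$$
where $\mathcal C$ ranges over the parallel classes. As $B^2<q^4/36$, we get $\sum_Sd_S^2\ge q^3/16$.

In both cases $k\Psi(X)\ge q^3/(32m)$. Hence $\Psi(X)/m\ge q/(48m^2)\ge t/(576\mu^2)$, and Lemma 4 applies. ∎

*Proof of the lower bound in Claim 4(b).* Let $q=\lceil\mu\rceil$, $n=\lceil\mu q\rceil\le q^2$, $|\Omega|=q^5$ and $g\equiv1$. Take $t$ independent uniformly random partitions of $\Omega$ into $q$ numbered blocks of equal size. Let the $k=tq$ blocks be the regions. This instance is regular, with $m=n/q\in[\mu,\mu+1/q]$ and $H=q^4$.

Fix an $n$-set $X$. We use two published facts.

- Sums over disjoint blocks of a uniformly permuted vector are negatively associated, and so are unions of independent families of this kind [20]. In particular, $\mathbb E\prod_S\phi(J_S)\le\prod_S\mathbb E\phi(J_S)$ for every nonnegative monotone $\phi$.
- A convex function of a sum sampled without replacement has mean no larger than with replacement [21, Theorem 4]. In particular, $\mathbb E(J_S-m)^4\le3m^2+m\le4m^2$.

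Each $J_S$ is hypergeometric with variance $m(1-O(1/\mu))$. Define the monotone functions
$$
\psi_+(j)=\frac{(j-m)_+^2}{\max\{j,m\}},\qquad \psi_-(j)=\frac{(m-j)_+^2}m.
$$
They satisfy
$$
\frac{(j-m)^2}m-\frac{|j-m|^3}{m^2}\le\psi_+(j)+\psi_-(j)\le\frac{(j-m)^2}j.
$$
The moment bounds give $\mathbb E\psi_+(J_S)+\mathbb E\psi_-(J_S)\ge1-C/\sqrt\mu$ and $\mathbb E\psi_\pm(J_S)^2\le4$.

From $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get $\mathbb Ee^{-\lambda\psi_\pm(J_S)}\le\exp(-\lambda\mathbb E\psi_\pm(J_S)+2\lambda^2)$. Negative association and Markov's inequality, with $\lambda=\eta/4$, yield
$$
\Pr\Big[\frac1k\sum_S\big(\psi_\pm(J_S)-\mathbb E\psi_\pm(J_S)\big)\le-\eta\Big]\le e^{-tq\eta^2/8}.
$$
There are at most $q^{5n}\le e^{Cq\mu\log\mu}$ sets $X$. Take $\eta$ to be a large constant times $\sqrt{\mu\log\mu/t}$. By a union bound, some choice of partitions has $\Psi(X)\ge1-C/\sqrt\mu-2\eta$ for all $X$. Lemma 4 completes the proof. ∎

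*Proof of Claim 4(c).* Use the same random instance. A given block misses a fixed $n$-set with probability
$$
\prod_{i<n}\Big(1-\frac{q^4}{q^5-i}\Big)\ge\exp\Big(-\frac nq-\frac{Cn}{q^2}\Big)\ge ce^{-\mu}.
$$
By negative association, that set meets all blocks with probability at most $\exp(-ce^{-\mu}tq)\le e^{-cq\mu^2}$. For large $\mu$, a union bound gives an instance in which every set of at most $n$ units misses some region.

Run any scheme, adaptive or not, on $f=g$. Some region $S$ is missed with positive probability. For the random choices that miss $S$, the scheme sees the same labels and returns the same estimate on $f=g(1+\mathbf 1_S)$. The two inputs have different values of $F(S)$, so the mean squared error is positive for at least one of them. Both have $V(S)=0$. The excess variance is therefore infinite. ∎
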